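# Asymptotically shortest bootstrap confidence intervals for analytic regression on a bounded design

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals are studied for a regression function that is observed with i.i.d. errors on a bounded region of $\mathbb R^d$, and that is bounded and analytic on a known complex domain. Any convex, conjugation-symmetric domain with bounded imaginary part is allowed. At interior points of a regular design, the residual bootstrap of a penalized least squares fit is shown to have asymptotically exact coverage, uniformly over the class, without bias correction. For normal errors, no uniformly valid interval has asymptotically smaller maximal expected length. This length is found exactly, in terms of the volume of a convex body given by pluripotential theory. Every asymptotically minimax linear estimator is equivalent to the flat-top kernel that is flat on this body. Under a third moment condition, simultaneous bands with the optimal constant are also obtained. In contrast, in one dimension, the Gasser–Müller estimator with a fixed integrable kernel cannot attain even the optimal rate.

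## 1 Introduction

This article asks how short a confidence interval for a very smooth regression function can be, and whether the bootstrap finds that interval without bias correction. The data are $Y_i=r(x_i)+\epsilon_i$, $i=1,\dots,n$, with design points in a bounded region, and the target is $r(x)$.

Bootstrap intervals usually deal with smoothing bias by estimating it (Härdle and Bowman [14]), by resampling from an oversmoothed fit (Härdle and Marron [15]), or by undersmoothing (Neumann and Polzehl [23]). Over a Hölder class the worst case bias of an optimal estimator is comparable to its standard error, so it has to be allowed for; see Donoho [9] and Armstrong and Kolesár [2]. McMurry and Politis [22] showed that, for a fixed $r$ with $k$ continuous derivatives, a flat-top kernel with bandwidth of order $n^{-1/(2k+1)}$ needs no correction. They also observed that the kernel's tails leak out of the design interval, and remarked that exponentially small tails would lead to a variance of order $\log n/n$ with smaller bias.

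That remark describes an attractive situation: nearly parametric intervals with no bias to correct. But no flat-top kernel has exponential tails, since its Fourier transform would then be analytic and constant on an interval. It is therefore natural to ask what is attainable on a bounded design, and what part flat-top kernels play in attaining it.

The natural setting is that of analytic functions. Exact minimax constants are known when Fourier analysis diagonalizes the problem, that is, for periodic functions or observations on the whole space; see Ibragimov and Has'minskii [18], Golubev, Levit and Tsybakov [12], and Lepski and Levit [21]. On an interval, Ibragimov [17] obtained rates, and Artiles and Levit [3] obtained exact constants for ellipses and special designs, where orthogonal polynomials are available. We know of no exact result for a general domain of analyticity, even in one dimension, or for a general design region in several dimensions.

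Here we solve this problem in every dimension, at interior points and for a known domain. Under the assumptions of Section 2, the minimax mean square error for normal errors is asymptotic to

$$\frac{\sigma^2\,|P_x|}{n f(x)}\left(\frac{\log n}{4\pi}\right)^d .$$

In this formula $f$ is the design density, and $|P_x|$ is the volume of a convex body determined by the design region and the domain. The bound is attained by an estimator with negligible bias, and its bootstrap intervals and bands are asymptotically the shortest possible in the minimax sense. The optimal linear weights are, to first order, necessarily those of the flat-top kernel with flat region $P_x$ and bandwidth $2/\log n$.

Several ideas are borrowed. The reduction to an extremal problem is in the spirit of [9], and related reproducing kernel problems for analytic continuation are treated in [13]. Our extremal quantity is a penalized Christoffel function. For polynomials, its asymptotics are known pointwise on the line [28] and in the weak sense in several variables [5]. Pairing a local upper bound with a $\bar\partial$ construction is a standard method for Bergman kernels [4]. The norm in Proposition 1 is an analogue of the Baran metric of a convex body, studied in [7], and its construction uses a variant of Walsh's translation argument [29]. Equivalent kernels for penalized least squares go back to Silverman [26], and sinc approximations to them appear in [27].

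Section 2 describes the estimator and its risk. Section 3 treats the bootstrap. Section 4 computes the constant in examples, and Section 5 contains the proofs.

## 2 Description of the Estimator

The design points lie in a set $S\subset\mathbb R^d$ and may depend on $n$. Throughout, $S_0$ is a fixed compact subset of the interior of $S$.

**Assumption 1** *The set $S$ is compact, and each of its points lies in a congruent copy, contained in $S$, of one fixed nondegenerate parallelepiped. There are a continuous positive density $f$ on $S$ and constants $C,\nu>0$ such that, for every Lipschitz function $q$ on $S$,*

$$\Big|\frac1n\sum_{i=1}^n q(x_i)-\int_S qf\Big|\le Cn^{-\nu}\operatorname{Lip}(q).$$

This allows finite unions of convex bodies and closures of bounded Lipschitz domains. It covers the quantile design of [22], and almost every realization of an i.i.d. design with density $f$.

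**Assumption 2** *The errors are i.i.d. from a fixed distribution $F$ with mean $0$ and variance $\sigma^2\in(0,\infty)$.*

We abbreviate plurisubharmonic to psh; see [19] for background. When $d=1$ it means subharmonic.

**Assumption 3** *The open set $D\subset\mathbb C^d$ contains $S$, is invariant under conjugation, and has $\gamma:=\sup_D|\operatorname{Im}z|<\infty$. Moreover $D=\{z\in U:\psi(z)<0\}$, where $U$ is open and pseudoconvex, $\psi$ is psh and uniformly continuous on $U$, and $D$ is at positive distance from the complement of $U$.*

The second sentence holds for every convex $D$: take $U=\mathbb C^d$ and let $\psi$ be the signed distance to $\partial D$. It also holds for smoothly bounded strictly pseudoconvex domains, and hence for smoothly bounded planar domains.

Let $\mathcal O$ be the space of analytic functions on $D$ with $g(\bar z)=\overline{g(z)}$. The regression function belongs to

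$$\mathcal A(M)=\{r\in\mathcal O:\ \sup\nolimits_D|r|\le M\},$$

where $M>0$ is fixed but need not be known.

The geometry enters through the relative extremal function

$$u(z)=\sup\{p(z):\ p\text{ psh on }D,\ \ p\le1\text{ on }D,\ \ p\le0\text{ on }S\}.$$

**Proposition 1** *Under Assumptions 1 and 3, the limit $N_x(y)=\lim_{s\downarrow0}u(x+isy)/s$ exists at each interior point $x$ of $S$. It is a norm in $y\in\mathbb R^d$ and is continuous in $x$. For each $\varepsilon>0$ there is $\rho>0$ such that*

$$(1-\varepsilon)N_x(y)\le u(x+t+iy)\le(1+\varepsilon)N_x(y)\tag{1}$$

*for all $x\in S_0$ and all real $t,y$ with $|t|,|y|\le\rho$.*

**Definition 1** *The flat region at $x$ is the symmetric convex body*

$$P_x=\{\xi\in\mathbb R^d:\ \xi\cdot y\le N_x(y)\text{ for all }y\}.$$

*The associated flat-top kernel, bandwidth and variance factor are*

$$K_x(t)=\frac1{(2\pi)^d}\int_{P_x}e^{i\xi\cdot t}\,d\xi,\qquad h=\frac2{\log n},\qquad v_n(x)=\frac{\int K_x^2}{nh^df(x)}=\frac{|P_x|}{nf(x)}\Big(\frac{\log n}{4\pi}\Big)^d .$$

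None of these objects is needed to compute the estimator. Write $z^2=\sum_jz_j^2$. Choose a real Hilbert space $H\subset\mathcal O$ that contains the bounded members of $\mathcal O$ and satisfies, for every $b>0$,

$$\|g\|\le C\sup_D|g|,\qquad\sup_{\psi\le-b}|g(z)e^{-z^2}|\le C_b\|g\|.\tag{2}$$

By the mean value inequality, the norm $\|g\|^2=\int_D|g|^2e^{-|z|^2}$ always qualifies. The estimator is

$$\hat r=\arg\min_{g\in H}\ \sum_{i=1}^n(Y_i-g(x_i))^2+\lambda_n\|g\|^2 .\tag{3}$$

This is kernel ridge regression. It has the form $\hat r(x)=\sum_iw_i(x)Y_i$, and we put $s_n(x)^2=\sum_iw_i(x)^2$.

**Assumption 4** *The positive sequence $\lambda_n$ is bounded, and $\log\lambda_n=o(\log n)$.*

For example, one may take $\lambda_n=1$ or $\lambda_n=1/\log n$, whatever the values of $M$ and $\sigma$.

**Theorem 1** *Let Assumptions 1–4 hold.*

*(a) Uniformly in $x\in S_0$ and $r\in\mathcal A(M)$,*

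$$\operatorname{var}[\hat r(x)]=(1+o(1))\,\sigma^2v_n(x),\qquad\operatorname{bias}[\hat r(x)]=o\big(\sqrt{\lambda_nv_n(x)}\big).$$

*(b) If the errors are normal and $x\in S_0$, then, with the infimum over all estimators,*

$$\inf_{\tilde r}\sup_{r\in\mathcal A(M)}E[\tilde r(x)-r(x)]^2=(1+o(1))\,\sigma^2v_n(x).$$

*(c) Let $x\in S_0$, and let $\sum_i\ell_iY_i$ be any sequence of linear estimators of $r(x)$ whose maximal mean square error over $\mathcal A(M)$ is at most $(1+o(1))\sigma^2v_n(x)$. Then*

$$\sum_{i=1}^n\Big[\ell_i-\frac1{nh^df(x)}K_x\Big(\frac{x_i-x}h\Big)\Big]^2=o(v_n(x)).$$

**Remark:** Part (c) determines both the shape of the flat top and the bandwidth. Neither depends on $f$, $M$ or $\sigma$. The condition is necessary, but we do not claim that it is sufficient: changes in the weights that are negligible for the variance can be decisive for the bias.

The next result shows that rescaling one integrable kernel is not enough.

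**Theorem 2** *Let $d=1$, $S=[0,1]$ and $0<x<1$, and let Assumptions 2 and 3 hold. Suppose that the gaps between consecutive points of $0,x_1,\dots,x_n,1$ lie between $c/n$ and $C/n$. Let $K$ be any real integrable kernel with $\int K=1$, and let*

$$\hat r_{h_n}(x)=\frac1{h_n}\sum_iY_i\int_{I_i}K\Big(\frac{x-t}{h_n}\Big)dt$$

*be the Gasser–Müller estimator, where $I_i$ is the part of $[0,1]$ nearest to $x_i$. For every deterministic sequence $h_n>0$,*

$$\frac n{\log n}\sup_{r\in\mathcal A(M)}E[\hat r_{h_n}(x)-r(x)]^2\to\infty .$$

## 3 Bootstrap Confidence Intervals and Bands

We apply the resampling scheme of [22] to the estimator (3). Residuals near the boundary need not be removed.

1. Compute $\hat r$ and the residuals $Y_i-\hat r(x_i)$.
2. Subtract their average, and let $\tilde F_n$ be the empirical distribution of the results.
3. Draw $\epsilon_1^*,\dots,\epsilon_n^*$ independently from $\tilde F_n$, and put $Y_i^*=\hat r(x_i)+\epsilon_i^*$.
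4. Apply (3) to the $Y_i^*$ with the same $\lambda_n$, obtaining $\hat r^*$.
5. Let $q^*(x)$ be the conditional $1-\alpha$ quantile of $|\hat r^*(x)-E^*\hat r^*(x)|/s_n(x)$. Let $Q^*$ be the same quantile of its supremum over $S_0$.
6. Report the interval $\hat r(x)\pm q^*(x)s_n(x)$, or the band $\hat r(x)\pm Q^*s_n(x)$, $x\in S_0$.

Here $0<\alpha<1$ is fixed. We write $d_2$ for the Mallows metric, and $\phi$, $\Phi$ and $z_p$ for the standard normal density, distribution function and quantiles.

**Theorem 3** *Let Assumptions 1–4 hold.*

*(a) Uniformly in $x\in S_0$ and $r\in\mathcal A(M)$,*

$$d_2\left(\frac{\hat r(x)-r(x)}{s_n(x)},\ \frac{\hat r^*(x)-E^*\hat r^*(x)}{s_n(x)}\right)\to_P0,$$

*the coverage of the interval tends to $1-\alpha$, and its expected length is $(2+o(1))\,z_{1-\alpha/2}\,\sigma\sqrt{v_n(x)}$.*

*(b) Suppose the errors are normal and $x\in S_0$. Let $C_n$ be any intervals, possibly depending on $M$ and $\sigma$, with $\liminf_n\inf_{r\in\mathcal A(M)}P(r(x)\in C_n)\ge1-\alpha$. Then*

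$$\sup_{r\in\mathcal A(M)}E|C_n|\ge(2+o(1))\,z_{1-\alpha/2}\,\sigma\sqrt{v_n(x)}.$$

*Moreover, at each single $r$ with $\sup_D|r|<M$,*

$$E|C_n|\ge(2+o(1))\big[(1-\alpha)z_{1-\alpha}+\phi(z_{1-\alpha})\big]\sigma\sqrt{v_n(x)}.$$

**Remark:** The last bound is an instance of Pratt's argument [25]; see also [1]. It explains why $D$ is an input to the procedure. At the 95% level, an interval that is valid over $\mathcal A(M)$ can improve on the bootstrap interval by at most about 15%, even when $r=0$.

**Theorem 4** *Let Assumptions 1–4 hold, and let $S_0$ have nonempty interior. Put $W_n(x)=\sigma\sqrt{2d\,v_n(x)\log\log n}$.*

*(a) Suppose $E|\epsilon_1|^3<\infty$ and $\lambda_n=O(1/\log\log n)$. Uniformly over $\mathcal A(M)$, the probability that the band covers $r$ on all of $S_0$ tends to $1-\alpha$. Its half-width is $(1+o_P(1))W_n(x)$, uniformly on $S_0$.*

*(b) If the errors are normal and $0<\beta<1$, then for any estimators $\tilde r$,*

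$$\inf_{r\in\mathcal A(M)}P\big(|\tilde r(x)-r(x)|\le\beta W_n(x)\text{ for all }x\in S_0\big)\to0 .$$

## 4 Examples

When $d=1$, the function $u$ is harmonic on $D\setminus S$, with boundary values $0$ on $S$ and $1$ on $\partial D$. Let $\kappa(x)$ be its normal derivative on $S$. Up to normalization, $\kappa$ is the equilibrium charge density of the condenser $(S,D)$. Then

$$P_x=[-\kappa(x),\kappa(x)],\qquad v_n(x)=\frac{\kappa(x)\log n}{2\pi nf(x)}.$$

**EXAMPLE I:** Let $S=[0,1]$, and let $D$ be the ellipse with foci $0$ and $1$ whose semi-axes add up to $R/2$, where $R>1$. With $\zeta=2z-1$ we have $u=\log|\zeta+\sqrt{\zeta^2-1}|/\log R$, so

$$\kappa(x)=\frac1{\log R\,\sqrt{x(1-x)}} .$$

This is the case accessible to orthogonal polynomials.

**EXAMPLE II:** Let $S=[0,1]$, and let $D$ be the strip $|\operatorname{Im}z|<\gamma$. For $H$ one may take $e^{z^2}$ times the Hardy space of the strip. Its reproducing kernel is proportional to $e^{x^2+x'^2}\operatorname{sech}(\pi(x-x')/(4\gamma))$, so (3) is explicit.

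Put $b(z)=\tanh(\pi(z-\frac12)/(2\gamma))$ and $m=b(1)$. Following $b$ by an elliptic integral maps the upper half of the strip onto a rectangle, in which $u$ is linear. This gives

$$\kappa(x)=\frac\pi{2\gamma\mathsf K}\sqrt{\frac{1-b(x)^2}{m^2-b(x)^2}},\qquad\mathsf K=\int_m^1\frac{dt}{\sqrt{(t^2-m^2)(1-t^2)}} .$$

The classical constant for an unbounded or periodic design corresponds to $\kappa=1/\gamma$. By Hopf's lemma applied to $u-\operatorname{Im}z/\gamma$, we have $\kappa(x)>1/\gamma$ for all $0<x<1$. The edges of the design therefore have a first order cost at every interior point. For $\gamma=1/2$, the variance is inflated by a factor of about $1.04$ at $x=0.5$ and $1.47$ at $x=0.1$.

**EXAMPLE III:** Let $S$ be a product of intervals and $D$ a product of convex planar domains, with one-dimensional quantities $u_j$ and $\kappa_j$. The product property of the relative extremal function [10] states that $u(z)=\max_ju_j(z_j)$. Hence

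$$P_x=\Big\{\xi:\sum_j|\xi_j|/\kappa_j\le1\Big\},\qquad|P_x|=\frac{2^d}{d!}\prod_j\kappa_j,$$

where $\kappa_j$ is evaluated at the $j$th coordinate of $x$. The product of the optimal univariate kernels thus has $d!$ times the optimal variance.

## 5 Technical Proofs

Put $k=\frac12\log n$, so that $k=1/h$ and $e^k=\sqrt n$. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $x\in S_0$, or on the function $g$ under consideration.

PROOF OF PROPOSITION 1: We begin with crude bounds. Let $u_1$ be harmonic on $\{|\zeta|<2\}\setminus[-1,1]$, with boundary values $0$ on the segment and $1$ on the circle. It is continuous, and $u_1(\zeta)\le C|\operatorname{Im}\zeta|$ for $|\zeta|\le1/2$.

Suppose a real affine map $T$ sends $[-1,1]^d$ into $S$ and the polydisc of radius $2$ into $D$. The maximum principle, applied in one variable at a time to each competitor for $u$, gives $u(T\zeta)\le\sum_ju_1(\zeta_j)$. Using small copies of the parallelepiped in Assumption 1, we obtain

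$$\omega(t):=\sup\{u(z):\operatorname{dist}(z,S)\le t\}\to0\qquad(t\downarrow0).\tag{4}$$

The upper semicontinuous regularization of $u$ is therefore itself a competitor, so $u$ is psh. Using small cubes centered at $x$, and the competitor $|\operatorname{Im}z|/\gamma$, we also obtain

$$|y|/\gamma\le u(x+iy)\le C|y|\tag{5}$$

for small $y$, uniformly for $x$ in compact subsets of the interior of $S$.

Fix $A>0$ with $A\psi\le-3$ on $S$. For $0<\varepsilon<1$, let $\varphi=\max\{(1-\varepsilon)u,\,1+A\psi\}$ on $D$, and let $\varphi=1+A\psi$ on $U\setminus D$. The two formulas agree where $-\varepsilon<A\psi<0$, so $\varphi$ is psh on $U$. Its restriction to $D$ is a competitor for $u$, and $\psi$ is uniformly continuous. Hence

$$(1-\varepsilon)u\le\varphi\le u\ \text{ on }D,\qquad\limsup_{t\downarrow0}\ \sup_{\operatorname{dist}(z,D)\le t}\varphi(z)\le1.\tag{6}$$

We next show that real translations change $u$ by a factor close to one. Let $2d_0$ be smaller than the distance from $S_0$ to the complement of $S$. For $a\in S_0$ and small real $t$, consider the psh function

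$$p(z)=\varphi(z+t)-\varepsilon\operatorname{Re}(z-a)^2,\qquad z\in D.$$

Let $z\in S$. If $|z-a|\le d_0$, then $z+t\in S$ and $p(z)\le0$. Otherwise $p(z)\le\omega(|t|)-\varepsilon d_0^2\le0$. By (6), $p\le1+\varepsilon+\varepsilon\gamma^2$ on $D$. Thus $p\le(1+\varepsilon+\varepsilon\gamma^2)u$. Evaluating at $z=a+iy$ gives

$$(1-\varepsilon)\,u(a+t+iy)\le(1+\varepsilon+\varepsilon\gamma^2)\,u(a+iy)$$

whenever $|t|$ and $|y|$ are below a threshold that depends only on $\varepsilon$ and $S_0$. Both $\varepsilon$ and $S_0$ are arbitrary. So at each interior point $x$,

$$u(x'+iy)/u(x+iy)\to1\qquad\text{as }(x',y)\to(x,0),\ y\ne0.\tag{7}$$

Finally, we compare $u$ with a convex function. Let $G(z)=u(z)-\operatorname{Re}(z-x)^2$. For a small $\rho_0$, let

$$\Psi(z)=\max\{G(z+t):t\in\mathbb R^d,\ |t|\le2\rho_0\}.$$

This function is psh near $x$. By (5), $G(b+iy)<G(x+iy)$ whenever $b$ is near $x$ and $|b-x|^2>C|y|$. Consequently, for $|\operatorname{Re}z-x|<\rho_0$ and small $y=\operatorname{Im}z$,

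$$\Psi(z)=\max_{|b-x|^2\le C|y|}\big[u(b+iy)-|b-x|^2\big]+|y|^2 .$$

A psh function that does not depend on $\operatorname{Re}z$ is convex in $\operatorname{Im}z$. This convex function is finite and vanishes at $y=0$, so it equals $N_x(y)+o(|y|)$ for a sublinear function $N_x$. By (5) and (7), it also equals $(1+o(1))u(x+iy)$.

The function $N_x$ is even because $u(\bar z)=u(z)$, and $N_x(y)\ge|y|/\gamma$ by (5). So it is a norm, and $u(x'+iy)/N_x(y)\to1$ as $(x',y)\to(x,0)$. This implies continuity in $x$, and (1) follows by compactness. $\square$

Proposition 1 shows that the indicator of $P_x$ is continuous in $x$, as an element of $L^1$ and of $L^2$. Hence $\{K_x:x\in S_0\}$ is compact in $L^2$ and in the space of continuous functions vanishing at infinity.

Theorem 1 rests on two lemmas. The first concerns the Hilbert norm

$$\|g\|_n^2=\sum_ig(x_i)^2+\lambda_n\|g\|^2 .$$

**Lemma 1** *Under Assumptions 1, 3 and 4, uniformly over $\|g\|_n\le1$ and $x\in S_0$,*

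$$\sup_S|g|\le n^{-1/2+o(1)},\qquad g(x)^2\le(1+o(1))v_n(x),\qquad|\nabla g(x)|\le Ck\sqrt{v_n(x)} .$$

PROOF: Let $m=\max\{n^{-1/2},\sup_S|g|\}$. Fix $\varepsilon\in(0,1)$, and choose $b>0$ with $(1+b)(1+2b)\le1+\varepsilon$. For large $n$ we have $\|g\|\le\lambda_n^{-1/2}\le me^{(1+b)k}$. By (2), for a suitable $C$, the psh function

$$p(z)=\frac1{(1+b)k}\log\frac{|g(z)e^{-z^2}|}{Cm}$$

is at most $0$ on $S$ and at most $1$ on $\{A\psi<-b\}$.

Consider the function equal to $\max\{p,1+2b+A\psi\}$ on that set, and to $1+2b+A\psi$ on the rest of $D$. It is psh, at most $0$ on $S$, and at most $1+2b$ on $D$. Hence $p\le(1+2b)u$ near $S$. On a fixed neighborhood of $S$ this gives

$$|g(z)|\le Cm\exp\{(1+\varepsilon)k\,u(z)\}.\tag{8}$$

By Cauchy's estimate, $|\nabla g|\le Ct^{-1}me^{2k\omega(2t)}$ within distance $t$ of $S$, for each small fixed $t$. In view of (4), the Lipschitz constant of $g$ on $S$ is at most $mn^{o(1)}$. Assumption 1 now gives

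$$\int_Sg^2f\le n^{-1}+m^2n^{-\nu+o(1)}.$$

If $m=\sup_S|g|$, then $|g|\ge m/2$ on a subset of $S$ of measure at least $n^{-o(1)}$, so the integral is at least $m^2n^{-o(1)}$. In either case,

$$m\le n^{-1/2+o(1)},\qquad\int_Sg^2f\le(1+o(1))/n .\tag{9}$$

This proves the first claim.

For the other two, we show that $g$ is locally almost band limited. Choose $\rho$ so small that (1) holds, that (8) holds at the points appearing in (1), and that the real ball of radius $\rho$ about $x$ lies in $S$ and has $f\ge f(x)/(1+\varepsilon)$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|t|\le\rho/4$ and to $0$ for $|t|\ge\rho/2$. Put

$$q(t)=\chi(t)g(x+t)e^{-k|t|^2},\qquad\check q(\xi)=\int q(t)e^{i\xi\cdot t}dt,\qquad\theta=(1+\varepsilon)^3 .$$

If $\xi\notin\theta kP_x$, there is a unit vector $e$ with $\xi\cdot e>\theta kN_x(e)$. Let $G(z)=g(x+z)\exp(-kz^2+i\xi\cdot z)$. By (1), (8) and $N_x(e)\ge1/\gamma$, for $|t|\le\rho$ and $0\le s\le s_0:=\min\{\rho,\varepsilon/(2\gamma)\}$,

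$$|G(t+ise)|\le Cm\exp\{-k|t|^2+ks^2-\varepsilon ks/\gamma\}\le Cm\exp\{-k|t|^2-ks^2\}.$$

The function $I(s)=\int\chi(t)G(t+ise)\,dt$ satisfies $I(0)=\check q(\xi)$ and $|I(s_0)|\le Cme^{-ks_0^2}$. Integration by parts gives

$$|I'(s)|=\Big|\int(e\cdot\nabla\chi)(t)\,G(t+ise)\,dt\Big|\le Cme^{-k\rho^2/16}.$$

Thus $|\check q(\xi)|\le Cmn^{-c}$ outside $\theta kP_x$.

Cauchy's estimates on polydiscs of radius $1/k$ bound the derivatives of $q$ of order $j$ by $Cmk^j$. So also $|\check q(\xi)|\le Cmk^{2d+4}(1+|\xi|)^{-2d-4}$. Taking the geometric mean of the two bounds and using (9),

$$\int_{\xi\notin\theta kP_x}(1+|\xi|)\,|\check q(\xi)|\,d\xi=o(n^{-1/2}).$$

On the remaining frequencies, Cauchy–Schwarz, Plancherel's identity and (9) give

$$\Big[\frac1{(2\pi)^d}\int_{\theta kP_x}|\check q|\Big]^2\le\frac{(\theta k)^d|P_x|}{(2\pi)^d}\int q^2\le(1+\varepsilon+o(1))\,\theta^dv_n(x).$$

Now $g(x)=q(0)$, $\nabla g(x)=\nabla q(0)$, and $|\xi|\le Ck$ on $\theta kP_x$. Since $\varepsilon$ is arbitrary, Fourier inversion finishes the proof. $\square$

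The second lemma constructs bounded analytic functions that look like the flat-top kernel on $S$.

**Lemma 2** *Let Assumptions 1 and 3 hold, and let $0<\theta<1$. There is $\eta>0$ such that, for large $n$ and every $x\in S_0$, some $g_x\in\mathcal O$ satisfies*

$$\sup_D|g_x|\le n^{1/2-\eta},\qquad\sup_{t\in S}|g_x(t)-L_x(t-x)|\le n^{-\eta},$$

*where $L_x(t)=(\theta k)^dK_x(\theta kt)e^{-k|t|^2}$. Uniformly in $x\in S_0$,*

$$g_x(x)\sim\theta^dnf(x)v_n(x),\qquad\sum_ig_x(x_i)^2\sim\theta^d(nf(x))^2v_n(x).\tag{10}$$

PROOF: Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2>\theta$, and take $\varphi$ as in (6). Consider the entire function

$$G(z)=(\theta k)^dK_x(\theta k(z-x))\,e^{-(k-1)(z-x)^2}.$$

For $z=x+t+iy$ it satisfies $|G(z)|\le Ck^d\exp\{\theta kN_x(y)-(k-1)(|t|^2-|y|^2)\}$. By (1) and (6), $\varphi(z)\ge\theta N_x(y)+c|y|$ near $x$. So for a small $\rho$, chosen also to make $\omega(\rho)\le1/2$,

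$$|G(z)|e^{-k\varphi(z)}\le Ck^de^{-(k-1)|z-x|^2},\qquad|z-x|\le\rho.$$

In particular $|G|\le Ck^de^{k/2}$ on this ball. Also, with $\delta=\rho^2/100$, we have $|G|e^{-k\varphi}\le Ce^{-\delta k}$ for $\rho/8\le|z-x|\le\rho$.

We use Hörmander's theorem [16, Theorem 4.4.2]. If $U$ is pseudoconvex, $p$ is psh on $U$, and $\vartheta$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial V=\vartheta$ has a solution with

$$\int_U|V|^2e^{-p}(1+|z|^2)^{-2}\le\int_U|\vartheta|^2e^{-p},$$

provided that the right side is finite.

Let $\chi:\mathbb C^d\to[0,1]$ be smooth, equal to $1$ for $|z-x|\le\rho/2$, and supported in $|z-x|<\rho$. Take $p=2k\varphi$ and $\vartheta=G\,\bar\partial\chi$. The right side is then at most $Ce^{-2\delta k}$, and $g_0=\chi G-V$ is analytic on $U$.

In the weighted $L^2$ norm on the left, the analytic function $g_0-G$ has size at most $Ce^{-\delta k}$ on $\{|z-x|<\rho/2\}$. The same holds for $g_0$ on $U\cap\{|z-x|>\rho/8\}$. Apply the mean value inequality on balls of a small fixed radius $\tau<\rho/8$. For $z\in D$ this gives

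$$\big|g_0(z)-G(z)1\{|z-x|\le\rho/4\}\big|\le C(1+|z|^2)\exp\Big\{k\sup_{|z'-z|\le\tau}\varphi(z')-\delta k\Big\}.$$

By (4) and (6), $\tau$ can be chosen so that the supremum is at most $\delta/2$ for $z\in S$, and at most $1+\delta/2$ for $z\in D$.

Put $g_1(z)=g_0(z)e^{-(z-x)^2}$ and $g_x(z)=\frac12[g_1(z)+\overline{g_1(\bar z)}]$. The Gaussian factor absorbs $1+|z|^2$, because $\operatorname{Im}z$ is bounded on $D$. The function $L_x$ is real, and is $O(n^{-c})$ for $|t|>\rho/4$. The two stated bounds follow.

Finally, $L_x$ and its Lipschitz constant are bounded by powers of $k$. Assumption 1 and the compactness of $\{K_x\}$ therefore give

$$\frac1n\sum_ig_x(x_i)^2=\int_SL_x(t-x)^2f(t)\,dt+o(1)\sim f(x)(\theta k)^d\int K_x^2 .$$

Since $K_x(0)=\int K_x^2$, this proves (10). $\square$

We shall use the normalized functions $e_x=g_x/(\sum_ig_x(x_i)^2)^{1/2}$. For large $n$ they satisfy

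$$\sum_ie_x(x_i)^2=1,\qquad e_x(x)\sim\sqrt{\theta^dv_n(x)},\qquad\sup_D|e_x|\le n^{-\eta}.\tag{11}$$

PROOF OF THEOREM 1: (a) For $x\in S$, let $R_x\in H$ represent evaluation at $x$ with respect to $\|\cdot\|_n$. The normal equations for (3) give $w_i(x)=R_x(x_i)$, and hence

$$\operatorname{bias}[\hat r(x)]=-\lambda_n\langle R_x,r\rangle,\qquad V_n(x):=\sup_{\|g\|_n\le1}g(x)^2=R_x(x)=s_n(x)^2+\lambda_n\|R_x\|^2.\tag{12}$$

Lemma 1 bounds $V_n$ above, and (11) and (2) bound it below. Letting $\theta\uparrow1$, we get $V_n\sim v_n$ uniformly on $S_0$.

The same conclusion holds for the quantity $V_n'$ defined with $\lambda_n/2$ in place of $\lambda_n$. Using $R_x$ as a trial function in that problem gives

$$V_n'(x)\ge\frac{V_n(x)^2}{V_n(x)-\lambda_n\|R_x\|^2/2}.$$

Therefore $\lambda_n\|R_x\|^2=o(v_n(x))$. By (12), $s_n^2\sim v_n$, and the squared bias is $o(\lambda_nv_n)\|r\|^2$. Since $\|r\|\le CM$, part (a) follows.

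(b) Let $T=\log n$. By (11), $\sigma\tau e_x\in\mathcal A(M)$ for $|\tau|\le T$ and large $n$. In this submodel, $Z=\sigma^{-1}\sum_ie_x(x_i)Y_i$ is sufficient and has the $N(\tau,1)$ distribution. By the van Trees inequality, the minimax risk for $\tau$ is at least $(1+\pi^2/T^2)^{-1}$. Multiply by $\sigma^2e_x(x)^2$ and let $\theta\uparrow1$. The upper bound is part (a).

(c) Let $\bar g=g_x/(nf(x))$. The hypothesis gives $\sum_i\ell_i^2\le(1+o(1))v_n$. By homogeneity of the bias, it also gives

$$\Big|\sum_i\ell_i\bar g(x_i)-\bar g(x)\Big|\le C\sqrt{v_n}\,\sup_D|\bar g|=o(v_n).$$

Expanding the square and using (10), we get $\sum_i(\ell_i-\bar g(x_i))^2\le(1-\theta^d+o(1))v_n$. Lemma 2, Assumption 1 and Plancherel's identity give

$$\sum_i\Big[\bar g(x_i)-\frac{k^dK_x(k(x_i-x))}{nf(x)}\Big]^2\le\big(C(1-\theta^d)+o(1)\big)v_n,$$

with $C$ independent of $\theta$. Let $\theta\uparrow1$. $\square$

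PROOF OF THEOREM 2: Write $h$ for $h_n$ in this proof. Suppose that the maximal risk is $O(\log n/n)$ along a subsequence, to which we restrict attention.

Choose $B$ with $\int_{|t|>B}|K|\le1/2$. When $h$ is small, the cells meeting $[x-Bh,x+Bh]$ number at most $C(nh+1)$, and their weights add up to at least $1/2$. The variance is then at least $c/(nh+1)$. Hence $1/h\le C\log n$.

Let $\mu=K(t)dt-\delta_0$, and let $\mu_h$ be its restriction to $[-(1-x)/h,\,x/h]$. For real $\xi$, apply the bias bound to the cosine and sine of $\xi(x-z)/h$, which are bounded by $e^{\gamma|\xi|/h}$ on $D$. Replacing the sum in the estimator by an integral costs at most $C|\xi|/(nh)$. Thus

$$|\check\mu_h(\xi)|\le Cn^{-1/3}e^{\gamma|\xi|/h}.$$

If $h$ had a limit point in $(0,\infty]$, this would make $\delta_0$ equal to an integrable function. So $h\to0$. With $R=x/h$, we obtain $|\check\mu_h|\le Ce^{-cR}$ on a fixed interval about $0$, and so $\check\mu$ vanishes there. Let $[-a,a]$ be the largest interval about $0$ on which $\check\mu$ vanishes. It is symmetric because $K$ is real, and bounded because $\check\mu\to-1$ at infinity.

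We now show that $\check\mu$ vanishes beyond $a$, adapting the classical argument for Beurling's gap theorem [20]. For $b\ge0$ put

$$G_b(\zeta)=\begin{cases}\int_{(b,\infty)}e^{i\zeta(t-b)}d\mu(t),&\operatorname{Im}\zeta>0,\\-\int_{(-\infty,b]}e^{i\zeta(t-b)}d\mu(t),&\operatorname{Im}\zeta<0.\end{cases}$$

The jump of $G_b$ across the real axis is $e^{-i\xi b}\check\mu(\xi)$. So $G_b$ extends analytically to $\Omega=\mathbb C\setminus\{\xi\in\mathbb R:|\xi|\ge a\}$, where it is bounded by the total variation of $\mu$.

The function $e^{-i\zeta R}\check\mu_h(\zeta)$ is uniformly bounded in the lower half plane, and is $O(e^{-cR})$ on a fixed real interval. By the two constants theorem it is $O(e^{-cR})$ on the disc $\Delta=\{|\zeta+2i|\le1\}$. There it differs from $-G_R$ by $O(e^{-R})$. A second application of that theorem gives

$$|G_R|\le Ce^{-c_1R\varpi}\quad\text{on }\Omega\setminus\Delta,$$

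where $c_1>0$ and $\varpi$ is the harmonic measure of $\partial\Delta$ in $\Omega\setminus\Delta$.

Open the slit at $a$ with the map $\sqrt{\zeta-a}$, taking values in the upper half plane. Hopf's lemma gives, near $a$,

$$\varpi(\zeta)\ge c\operatorname{Im}\sqrt{\zeta-a}\ge\frac{c\,|\operatorname{Im}\zeta|}{2|\zeta-a|^{1/2}}.$$

So $c_1\varpi\ge2|\operatorname{Im}\zeta|$ on a small disc about $a$. The entire functions

$$\int_{(0,R]}e^{i\zeta t}d\mu(t)=G_0(\zeta)-e^{i\zeta R}G_R(\zeta)$$

are therefore uniformly bounded on this disc, and converge there to $G_0$ off the real axis. By Montel's theorem, $G_0$ extends analytically to the whole disc. Its jump $\check\mu$ then vanishes near $a$, which contradicts the choice of $a$. $\square$

PROOF OF THEOREM 3: (a) By Lemma 1 and (12),

$$\max_iV_n(x_i)\le n^{-1+o(1)},\qquad\sup_{x\in S_0}\max_i\frac{|w_i(x)|}{s_n(x)}\le n^{-1/2+o(1)}.\tag{13}$$

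The second bound and Lindeberg's theorem show that $\sum_iw_i(x)\epsilon_i/s_n(x)$ tends in law to $N(0,\sigma^2)$, uniformly in $x$. The bias is negligible by Theorem 1.

Let $F_n$ be the empirical distribution of the errors, and let $\bar\epsilon$ be their average. Pairing each centered residual with its error gives

$$d_2(\tilde F_n,F)\le d_2(F_n,F)+|\bar\epsilon|+\Big[\frac1n\sum_i(\hat r(x_i)-r(x_i))^2\Big]^{1/2}.\tag{14}$$

By (12), the mean square error at $x_i$ is at most $(\sigma^2+\lambda_n\|r\|^2)V_n(x_i)$. So the last term in (14) has second moment at most $n^{-1+o(1)}$. Also $d_2(F_n,F)\to0$ almost surely [6, Lemma 8.4].

We have $\hat r^*(x)-E^*\hat r^*(x)=\sum_iw_i(x)\epsilon_i^*$. Coupling the summands optimally and independently shows that the distance in the theorem is at most $d_2(\tilde F_n,F)+o(1)$. Hence $q^*(x)\to_P\sigma z_{1-\alpha/2}$, which gives the coverage. By Chebyshev's inequality, $q^*(x)^2$ is at most $\alpha^{-1}$ times the variance of $\tilde F_n$, which has bounded expectation. So $q^*(x)$ also converges in mean.

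(b) Use the submodel from the proof of Theorem 1(b). Then $I=C_n/(\sigma e_x(x))$ covers $\tau$ with probability at least $1-\alpha-o(1)$, uniformly for $|\tau|\le T$. With $z=z_{1-\alpha/2}$,

$$\int_I\phi(Z-\tau)\,d\tau-\phi(z)|I|\le\int(\phi(t)-\phi(z))_+\,dt=1-\alpha-2z\phi(z).$$

Take expectations given $Z$, which do not depend on the parameter, and integrate in $Z$ over $|Z|\le T-\sqrt T$. The omitted values of $Z$ contribute $O(\sqrt T)$ to $\int_{-T}^TP_\tau(\tau\in I)\,d\tau$. On the retained range, $\int_{-T}^T\phi(Z-\tau)\,d\tau\to1$ uniformly. After division by $2T$ we obtain

$$1-\alpha-o(1)\le1-\alpha-2z\phi(z)+(1+o(1))\,\phi(z)\sup_{|\tau|\le T}E_\tau|I|.$$

Thus $\sup_\tau E_\tau|I|\ge2z-o(1)$. Letting $\theta\uparrow1$ proves the first bound.

For the second, use the submodel $r+\sigma\tau e_x$ and $I=(C_n-r(x))/(\sigma e_x(x))$. For each fixed $\tau$, the Neyman–Pearson lemma gives $P_0(\tau\in I)\ge\Phi(z_{1-\alpha}-|\tau|)-o(1)$. By Fatou's lemma,

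$$\liminf_nE_0|I|\ge\int\Phi(z_{1-\alpha}-|\tau|)\,d\tau=2\big[(1-\alpha)z_{1-\alpha}+\phi(z_{1-\alpha})\big].$$

Again let $\theta\uparrow1$. $\square$

PROOF OF THEOREM 4: We prove (b) first. Choose $\theta,\varepsilon\in(0,1)$ with $\theta^d(1-\varepsilon)>\beta^2$. Take $J\asymp k^{d(1-\varepsilon)}$ points $t_j\in S_0$ at mutual distances at least $k^{\varepsilon-1}$, and write $e_j=e_{t_j}$. Since $k|t_j-t_l|\to\infty$, Lemma 2, Assumption 1 and the compactness of $\{K_x\}$ give, uniformly for $j\ne l$,

$$e_j(t_l)=o\big(\sqrt{v_n(t_l)}\big),\qquad\sum_ie_j(x_i)e_l(x_i)=o(1).$$

Give $r=\sigma\sum_j\tau_je_j$ the prior under which the $\tau_j$ are independent $N(0,T^2)$, with $T=\log n$. By (11), the prior probability of $\mathcal A(M)$ tends to one. The posterior is normal. For a linear functional $\Lambda$, the posterior variance of $\Lambda(r)/\sigma$ is

$$\sup_{\tau\ne0}\frac{\Lambda(g_\tau)^2}{\sum_ig_\tau(x_i)^2+|\tau|^2/T^2},\qquad g_\tau=\sum_j\tau_je_j .$$

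Let $Z_j$ be $r(t_j)/(\sigma\sqrt{v_n(t_j)})$ minus its posterior mean. For large $n$ we have $\|g_\tau\|\le C\sqrt Jn^{-\eta}|\tau|\le|\tau|/T$. So Lemma 1, with $\lambda_n=1$, gives $\operatorname{var}Z_j\le1+o(1)$. The trial function $e_j-e_l$ gives $\operatorname{var}(Z_j-Z_l)\ge2\theta^d-o(1)$.

By the Sudakov–Fernique inequality and Gaussian concentration, $\max_j|Z_j|>\beta\sqrt{2d\log\log n}$ with posterior probability tending to one. By Anderson's inequality, no other centering gives a box of the same size a larger posterior probability. The prior average of the probability in (b) therefore tends to zero, and (b) follows.

For (a), Lemma 1 applied on a compact neighborhood of $S_0$ shows that $\bar R_x=R_x/s_n(x)$ satisfies

$$\|\bar R_x\|_n\le C,\qquad\|\bar R_x-\bar R_{x'}\|_n\le Ck|x-x'|,\qquad x,x'\in S_0.\tag{15}$$

For $y\in\mathbb R^n$, put $g_y=\sum_iy_iR_{x_i}$ and

$$T_n(y)=\sup_{x\in S_0}\frac{|\sum_iw_i(x)y_i|}{s_n(x)}=\sup_{x\in S_0}|\langle\bar R_x,g_y\rangle_n| .$$

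If the $y_i$ are i.i.d. and centered, then (13) gives

$$E\|g_y\|_n^2=Ey_1^2\sum_iV_n(x_i)\le n^{o(1)}Ey_1^2 .\tag{16}$$

Let $\mathcal Z_n$ be $T_n$ evaluated at a standard normal vector. Cover $S_0$ by $O(k^d)$ balls of radius $1/k$. By (15) and Dudley's bound, the supremum over each ball has bounded mean. Gaussian concentration then gives $E\mathcal Z_n\le\sqrt{2d\log k}+O(1)$, and the same bound holds for each fixed quantile of $\mathcal Z_n$.

Since the underlying Gaussian process has unit variance, the anti-concentration inequality of [8, Corollary 2.1] gives

$$\sup_tP(|\mathcal Z_n-t|\le\delta)\le4\delta(E\mathcal Z_n+1).$$

Perturbations of size $o_P((\log\log n)^{-1/2})$ are therefore negligible in Kolmogorov distance. We make three such comparisons.

First, by Theorem 1 and the condition on $\lambda_n$, the standardized bias is $o((\log\log n)^{-1/2})$.

Second, take a net of $S_0$ with mesh $\delta=n^{-1/(20d)}$ and $N=O(n^{1/20})$ points. By (15) and (16), restricting the supremum to the net changes $T_n(\epsilon)$ and $\mathcal Z_n$ by $O_P(n^{-c})$. On the net we use Yurinskii's coupling [24, Chapter 10]. A sum of independent centered $N$-vectors $X_i$ can be coupled to within $3\delta$ of a normal vector with the same covariance, except with probability at most $CB(1+|\log B|/N)$, where $B=N\delta^{-3}\sum_iE|X_i|^3$. By (13), here $B\le N^{5/2}\delta^{-3}n^{-1/2+o(1)}\to0$. So the laws of $T_n(\epsilon)$ and $\sigma\mathcal Z_n$ are at Kolmogorov distance $o(1)$.

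Third, a finite third moment gives $Ed_2(F_n,F)^2=O(n^{-1/3})$ [11, Theorem 1]. By (14), $d_2(\tilde F_n,F)=O_P(n^{-1/6})$, uniformly in $r$. Given the data, couple $\epsilon^*$ coordinatewise and optimally with an i.i.d. sample $\epsilon'$ from $F$. Then (15) and (16) give $|T_n(\epsilon^*)-T_n(\epsilon')|=O_P(n^{-c})$.

Thus the law of $\sup_{S_0}|\hat r-r|/s_n$ and its bootstrap estimate both approach the law of $\sigma\mathcal Z_n$ in Kolmogorov distance, uniformly over $\mathcal A(M)$. This proves the coverage statement.

It remains to identify the width. For normal errors, the band built from any fixed quantile of $\sigma\mathcal Z_n$ has coverage bounded away from zero. By (b), that quantile is at least $(1-o(1))\sigma\sqrt{2d\log\log n}$. The law of $\mathcal Z_n$ does not depend on $F$, and the matching upper bound was found above. Hence $Q^*=(1+o_P(1))\sigma\sqrt{2d\log\log n}$. Together with $s_n^2\sim v_n$, this completes the proof. $\square$
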